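\documentclass[11pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\req}{\mathbf{req}}
\newcommand{\en}{\mathbf{en}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hyp}{\mathrm{coNP}\not\subseteq\mathrm{NP/poly}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP/poly}}

\begin{document}
\title{Tight Bounds on Approximate Preprocessing in\\ Coalitional Resource Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Coalitional Resource Game, agents from a set $Ag$ pool resources from a set $R$ to pay for goals from a set $G$. The SC problem asks whether a coalition can afford to satisfy all its members. Chitnis, Hajiaghayi and Liaghat (AAAI 2011) list SC and several related problems as fixed-parameter tractable in $|G|$ and in $|Ag|+|R|$.

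We ask how far the first result can be strengthened to polynomial-time compression, even if the coalition may overspend by a constant factor $\alpha\ge1$. Let $n=|Ag|+|G|$ and assume $\hyp$. For every $\alpha$, and every restriction on the list of requirements and the endowment that a single resource may have, we determine the optimal exponent of $n$ in the size of a compression. In particular:
\begin{enumerate}
\item If each resource is needed by at most $q$ goals, for a constant $q>\alpha$, the exponent is exactly $\lceil q/\alpha\rceil$.
\item If the coalition owns at most $c$ units of each resource, for a constant $c\ge1$, it is exactly $c+1$, however large $\alpha$ is.
\item Without restrictions, no constant $\alpha$ permits a compression of polynomial size.
\end{enumerate}
We also settle the case left open by Chitnis et al.: with numbers in binary, Conflicting Coalitions is coNP-complete for two agents and one resource. Finally, we show that their tractability claims for $|Ag|+|R|$ fail unless $\mathrm{FPT}=\mathrm{W[1]}$.
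\end{abstract}

\section{Introduction}

\subsection{Coalitions}
Agents that cannot pay for their goals separately may be able to pay for them together. Deciding whether a given group can do so is NP-complete~\cite{WD}. This led Shrot et al.~\cite{SAK} and Chitnis et al.~\cite{CHL} to ask which parts of the input cause the difficulty. They found that the question is tractable when there are few goals.

A game with few goals and agents can still be very large, because it may have a great many resources. One would like to shrink it in polynomial time before starting an exponential search. One might even accept a plan that exceeds the budget by a bounded factor in return for a smaller instance. This paper determines the exchange rate between the two, under the standard assumption of kernelization theory.

\subsection{Formal Model of Coalitional Resource Games}
We use the model of Wooldridge and Dunne~\cite{WD}. A \emph{Coalitional Resource Game} (CRG) $\Gamma$ consists of
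\begin{itemize}
\item finite sets $Ag$ of agents, $G$ of goals and $R$ of resources;
\item a goal set $G_i\subseteq G$ for each agent $i$;
\item non-negative integers $\en(i,r)$, the amount of resource $r$ that agent $i$ owns, and $\req(g,r)$, the amount of $r$ that goal $g$ needs.
\end{itemize}
Numbers are in binary unless stated otherwise. Both functions extend additively to sets. A \emph{coalition} is a non-empty set $C\subseteq Ag$. A set $X\subseteq G$ \emph{satisfies} $C$ if it meets $G_i$ for each $i\in C$. For a real $\alpha\ge1$, called the \emph{slack}, $X$ is \emph{$\alpha$-feasible} for $C$ if
\[
\req(X,r)\le\alpha\cdot\en(C,r)\qquad\text{for all }r\in R .
\]
The coalition is \emph{$\alpha$-successful} if some $\alpha$-feasible set satisfies it. We omit the prefix when $\alpha=1$, and write $succ(C)$ for the family of feasible sets that satisfy $C$.

In most of our constructions $C=Ag$ and the goal sets are pairwise disjoint. We then give only the total endowment of each resource, which can be assigned to any one agent. A \emph{transversal} consists of exactly one goal from each goal set. In such a game, $Ag$ is $\alpha$-successful if and only if some transversal is $\alpha$-feasible.

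\section{Problem Definitions and Previous Work}

\subsection{Problems Related to Coalition Formation}
Our main subject is the following promise problem, in which $\alpha$ is a fixed constant.
\begin{enumerate}
\item \textsc{Successful Coalition with Slack $\alpha$} ($\alpha$-SC)\\
Instance: A CRG $\Gamma$ and a coalition $C$\\
Task: Answer YES if $C$ is successful, and NO if $C$ is not $\alpha$-successful.
\end{enumerate}
The case $\alpha=1$ is the usual problem SC. We also consider the other problems studied in~\cite{CHL}. Each receives a CRG and the objects named in its question. A set $X$ \emph{respects} a resource bound $\mathbf b$ if $\req(X,r)\le\mathbf b(r)$ for all $r$.
\begin{enumerate}
\setcounter{enumi}{1}
\item \textsc{Exists a Successful Coalition of Size $k$} (ESCK): Is some coalition of exactly $k$ agents successful?
\item \textsc{Necessary Resource} (NR): Does every $X\in succ(C)$ have $\req(X,r)>0$?
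\item \textsc{Strictly Necessary Resource} (SNR): Is $C$ successful, with $r$ necessary in the sense of NR?
\item \textsc{$(C,G_0,r)$-Optimality} (CGRO): Does $G_0\in succ(C)$ minimize $\req(\cdot,r)$ over $succ(C)$?
\item \textsc{R-Pareto Efficient Goal Set} (RPEGS): Is it true that no $X\in succ(C)$ needs at most as much as $G_0$ of every resource and less of some resource?
\item \textsc{Successful Coalition with Resource Bound} (SCRB): Does some $X\in succ(C)$ respect $\mathbf b$?
\item \textsc{Conflicting Coalitions} (CC): For all $X_1\in succ(C_1)$ and $X_2\in succ(C_2)$, do $X_1$ and $X_2$ respect $\mathbf b$ while $X_1\cup X_2$ does not?
\end{enumerate}
Figure~\ref{old} shows the entries of~\cite{CHL} that concern us. The entries for SC are credited there to~\cite{SAK}.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & SC, NR, SNR, CGRO, RPEGS, SCRB & ESCK & CC\\\hline
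$|G|$ & FPT & para-NP-hard & FPT\\\hline
$|Ag|+|R|$ & FPT & FPT & ?\\\hline
\end{tabular}
\caption{The status reported by Chitnis et al.~\cite{CHL}. Section~\ref{sec:revisit} corrects the second row.}
\label{old}
\end{figure}

\subsection{Earlier Work on Preprocessing and Slack}
Lower bounds for preprocessing are usually proved by packing many instances of an NP-hard problem into one~\cite{BDFH,FS}. Dell and van Melkebeek~\cite{DvM} obtained tight exponents in this way; see also~\cite{DM,HW}. They showed that for $q\ge3$, $q$-SAT with $n$ variables cannot be compressed to $O(n^{q-\varepsilon})$ bits unless $\collapse$. Viewing variables as agents, literals as goals and clauses as resources gives the same bound for SC. This encoding, however, tolerates only slack below $q/(q-1)$.

Lokshtanov et al.~\cite{LPRS} developed the theory of approximate kernels, and ruled out such kernels of polynomial size for problems including Longest Path. Fomin et al.~\cite{Fomin} gave approximate kernels and protocols for Hitting Set. We are not aware of an earlier result that determines the exponent of a compression problem for every constant approximation factor.

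NP-hardness in the presence of slack is known. With disjoint goal sets, SC is the decision version of min-max representatives selection, whose inapproximability was studied by Kasperski et al.~\cite{KKZ}. Brandts et al.~\cite{BWZ} classified closely related promise versions of SAT. These works do not address the size of compressions.

\section{Parameterized Complexity and Compression}
A problem is \emph{fixed-parameter tractable} (FPT) in a parameter $k$ if it can be solved in time $f(k)$ times a polynomial in the input length, for a computable $f$. We refer to~\cite{FG} for the class W[1] and the W[1]-hardness of \textsc{Clique}.

\begin{definition}
A \textbf{compression} of a promise problem is a polynomial-time map from instances to strings under which no YES instance has the same image as a NO instance. Its size is the length of the output.
\end{definition}

Kernels are compressions. Our lower bounds hold in a more generous model, from~\cite{DvM}.

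\begin{definition}
In an \textbf{oracle protocol}, a deterministic polynomial-time player holding the input exchanges messages with a computationally unbounded player who does not see it. The first player must then give the correct answer. The \textbf{cost} is the number of bits sent by the first player.
\end{definition}

A compression gives a protocol whose cost is its size. We rely on two published results.

\begin{theorem}[Complementary Witness Lemma~\cite{DvM}, for 3-SAT]\label{cw}
Let $N(s)\ge1$ be a polynomially bounded integer function. Suppose that an oracle protocol of cost $O(N(s)\log N(s))$ decides whether at least one of $N(s)$ given 3-CNF formulas, each of length at most $s$, is satisfiable. Then $\collapse$.
\end{theorem}

A \emph{binary CSP} has a set $V$ of variables, an alphabet $\Sigma$, and a non-empty list of constraints $(u,v,\rho)$, where $u,v\in V$ are distinct and $\rho\subseteq\Sigma^2$. An assignment $\tau$ satisfies this constraint if $(\tau(u),\tau(v))\in\rho$. The constraint lies \emph{inside} $W\subseteq V$ if $u,v\in W$.

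\begin{theorem}[PCP theorem and parallel repetition~\cite{ALMSS,AS,Raz}]\label{pcp}
For every $\delta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas $\varphi$ to binary CSPs $\Psi$ over $\Sigma$ with the following properties. If $\varphi$ is satisfiable, so is $\Psi$. Otherwise no assignment satisfies more than a $\delta$ fraction of the constraints of $\Psi$.
\end{theorem}

We need only a standard consequence; Barto and Kozik~\cite{BK} prove statements of this kind combinatorially. Say that lists $\Lambda(v)\subseteq\Sigma$, for $v\in V$, \emph{miss} the constraint $(u,v,\rho)$ if $\rho\cap(\Lambda(u)\times\Lambda(v))=\emptyset$.

\begin{lemma}\label{lists}
Fix $\ell\ge1$ and apply Theorem~\ref{pcp} with $\delta<1/\ell^2$. If $\varphi$ is unsatisfiable, then every family of non-empty lists of size at most $\ell$ misses some constraint of $\Psi$.
\end{lemma}
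\begin{proof}
Choose each variable's value uniformly and independently from its list. If no constraint is missed, each is satisfied with probability at least $1/\ell^2$. Some assignment then satisfies more than a $\delta$ fraction.
\end{proof}

\section{Our Results \& Techniques}
The \emph{profile} of a resource $r$ is $(w_1,\dots,w_m;e)$. Here $e=\en(C,r)$, and $w_1,\dots,w_m$ are the positive numbers $\req(g,r)$, one for each goal that needs $r$, in any order. For any class $\PP$ of profiles, finite or infinite, let $\alpha$-SC$(\PP)$ be $\alpha$-SC restricted to instances whose resources all have profiles in $\PP$. Write $w(A)=\sum_{j\in A}w_j$.

\begin{definition}\label{def:h}
The \textbf{overload number} $h_\alpha(\PP)$ is the least integer $h\ge1$ with the following property. For every $(w_1,\dots,w_m;e)\in\PP$ and every $A\subseteq[m]$ with $w(A)>\alpha e$, some $B\subseteq A$ with $|B|\le h$ has $w(B)>e$. If there is no such integer, then $h_\alpha(\PP)=\infty$.
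\end{definition}

In words, whenever a plan overspends by a factor of more than $\alpha$, some $h$ of its goals already overspend. Throughout, $n=|Ag|+|G|$. Our main result, Theorem~\ref{main}, states that $\alpha$-SC$(\PP)$ is solvable in polynomial time if the overload number is $1$. Otherwise, assuming $\hyp$, \emph{the overload number is the optimal exponent of $n$ in the size of a compression}. Figure~\ref{new} lists some cases. For example, when $q=12$, the slacks $1,2,3,4,6$ give the exponents $12,6,4,3,2$.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Restriction on each resource & Slack & Optimal exponent\\\hline
Needed by at most $q$ goals & $1\le\alpha<q$ & $\lceil q/\alpha\rceil$\\\hline
Endowment at most $c$, where $c\ge1$ & $\alpha\ge1$ & $c+1$\\\hline
Positive requirements are distinct powers of two & $1<\alpha<2$ & $\lceil\log_2(\alpha/(\alpha-1))\rceil$\\\hline
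None & $\alpha\ge1$ & $\infty$\\\hline
\end{tabular}
\caption{Compression of $\alpha$-SC in terms of $|Ag|+|G|$, for constant $q,c,\alpha$, assuming $\hyp$.}
\label{new}
\end{figure}

The upper bound is simple: record which small sets of goals overspend. For the lower bound we must pack $T^t$ formulas of length $s$ into a game with $T\cdot s^{O(1)}$ goals, and create a large gap. Applying the PCP theorem after packing would destroy the bound on the number of goals. Applying it beforehand leaves a different obstacle. Once overspending is allowed, resources no longer force the agents to agree on which formula they are satisfying.

We do not enforce agreement. Each formula is named by a polynomial of degree less than $t$, and each goal carries just one value of a polynomial, together with an assignment to a few variables. The resources confine any plan to a constant number of candidate formulas. A single resource then refutes all these candidates at once. This costs a large power of $s$, but no further power of $T$.

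Several ingredients come from elsewhere. Low-degree polynomials are the usual source of sets with small intersections~\cite{NW}. Local assignments with bounded lists appear in~\cite{BK}. Chekuri and Khanna~\cite{CK} use one dimension for each group of pairwise conflicting items. Handling all candidates through a product of their refutations is inspired by Lin's reduction for Set Cover~\cite{Lin}. None of our bounds uses the Exponential Time Hypothesis, whose recent refutation is discussed in~\cite{MIT}.

Our remaining results concern the parameter $|Ag|+|R|$. The first two use standard knapsack encodings.
\begin{enumerate}
\item With numbers in binary, CC is coNP-complete for $|Ag|=2$ and $|R|=1$ (Theorem~\ref{cc}).
\item All eight problems in Figure~\ref{old} are W[1]-hard or co-W[1]-hard, even in unary (Theorem~\ref{w1}).
\item Any constant slack $\alpha>1$ makes SC fixed-parameter tractable, but no constant slack gives a polynomial compression unless $\collapse$ (Theorem~\ref{repair}).
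\end{enumerate}

\section{The Problem Left Open in Chitnis et al.~\cite{CHL}}

\begin{theorem}\label{cc}
With numbers in binary, CC is coNP-complete for games with two agents and one resource. In particular, it is co-para-NP-hard when parameterized by $|Ag|+|R|$.
\end{theorem}
\begin{proof}
A pair $X_1,X_2$ certifies a NO answer, so CC is in coNP. We reduce from \textsc{Subset Sum}~\cite{GJ}, with positive integers $a_1,\dots,a_m$ and target $S\ge1$. With a single resource, take
\begin{itemize}
\item goals $x_1,\dots,x_m$ requiring $a_1,\dots,a_m$, and goals $g_1,g_2$ requiring $S+1$ each;
\item agent $1$ with goal set $\{g_1\}$ and endowment $2S+1$;
\item agent $2$ with goal set $\{g_2\}$ and endowment $S+1$;
\item $C_1=\{1\}$, $C_2=\{2\}$ and $\mathbf b=2S$.
\end{itemize}
The only member of $succ(C_2)$ is $\{g_2\}$, and it respects $\mathbf b$. The members of $succ(C_1)$ are the sets $\{g_1\}\cup\{x_i:i\in I\}$ with $\sum_{i\in I}a_i\le S$. The union of any of these with $\{g_2\}$ violates $\mathbf b$. Hence CC answers NO exactly when a member of $succ(C_1)$ itself violates $\mathbf b$. This happens exactly when $\sum_{i\in I}a_i=S$ for some $I$.
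\end{proof}

\section{The Parameter $|Ag|+|G|$: Case of Few Agents and Goals}

\subsection{The Compression}
\begin{lemma}\label{upper}
Let $h=h_\alpha(\PP)$. If $h=1$, then $\alpha$-SC$(\PP)$ is solvable in polynomial time. If $2\le h<\infty$, it has a compression of size $O(n^h)$.
\end{lemma}
\begin{proof}
Call $B\subseteq G$ \emph{blocked} if $|B|\le h$ and $B$ is not feasible. The blocked sets can be listed in polynomial time. A feasible set has no blocked subset. By Definition~\ref{def:h}, a set with no blocked subset is $\alpha$-feasible. It therefore suffices to know whether some set with no blocked subset satisfies $C$.

If $h=1$, test the set of all goals that are not blocked. If $h\ge2$, output the goal sets of the members of $C$, using $O(n^2)$ bits, and one bit for each set of at most $h$ goals telling whether it is blocked.
\end{proof}

The output can also be written as a CRG with $O(n^h)$ resources. For each blocked set $B$, take a resource with endowment $|B|-1$ of which each goal in $B$ needs one unit.

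\subsection{Packing Many Formulas into One Game}
\begin{lemma}\label{pack}
Fix $\alpha\ge1$, a class $\PP$ and an integer $t$ with $2\le t\le h_\alpha(\PP)$. There is a constant $\kappa$ such that the following holds for all integers $T\ge1$ and $s\ge2$. Given $T^t$ 3-CNF formulas of length at most $s$, we can construct in time polynomial in $T$ and $s$ a CRG with coalition $C=Ag$ such that
\begin{enumerate}
\item $|Ag|\le s^\kappa$ and $|G|\le Ts^\kappa$;
\item the goal sets are pairwise disjoint, and all resources have the same profile, which is in $\PP$;
\item if some formula is satisfiable, then $C$ is successful;
\item if no formula is satisfiable, then $C$ is not $\alpha$-successful.
\end{enumerate}
\end{lemma}
\begin{proof}
The integer $t-1$ does not have the property in Definition~\ref{def:h}. So we can fix a profile $(w_1,\dots,w_m;e)\in\PP$ and, after reordering its entries, an integer $q\le m$ such that
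\begin{equation}\label{profile}
w([q])>\alpha e,\qquad\text{and}\qquad w(B)\le e\ \text{ for all }B\subseteq[q]\text{ with }|B|\le t-1 .
\end{equation}
Since $\alpha\ge1$, we have $q\ge t$. Put
\[
L=\binom qt(q-1)^t .
\]
The profile and the numbers $q$ and $L$ are constants.

\medskip\noindent\textbf{Naming the formulas.}
Apply Lemma~\ref{lists} with $\ell=q-1$ to every formula. After renaming variables and adding unused ones, the resulting CSPs share a constant-size alphabet $\Sigma$ and a variable set $V$ of size $s^{O(1)}$.

Let $\F$ be a prime field with $qT\le|\F|\le2qT$, and fix distinct $a_1,\dots,a_q\in\F$. Let $\mathcal F$ be the set of polynomials over $\F$ of degree less than $t$. Since $|\mathcal F|\ge T^t$, we can assign one of the CSPs, denoted $\Psi_f$, to each $f\in\mathcal F$ so that every CSP is used at least once.

\medskip\noindent\textbf{Agents and goals.}
A \emph{window} is a non-empty set $W\subseteq V$ with $|W|\le2L$.
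\begin{itemize}
\item There is an agent $(j,W)$ for each $j\in[q]$ and each window $W$.
\item The goals of this agent are all tuples $(j,W,y,\sigma)$ with $y\in\F$ and $\sigma:W\to\Sigma$. We call these goals \emph{ordinary}.
\item There are $m-q$ further goals $z_{q+1},\dots,z_m$, which belong to no goal set. They serve only to complete the profile.
\end{itemize}

\noindent\textbf{Resources.}
A set of ordinary goals is \emph{compatible} if there are $f\in\mathcal F$ and $\tau:V\to\Sigma$ such that each of its members $(j,W,y,\sigma)$ has the following properties:
\begin{itemize}
\item[(a)] $y=f(a_j)$;
\item[(b)] $\sigma=\tau|_W$;
\item[(c)] $\sigma$ satisfies every constraint of $\Psi_f$ inside $W$.
\end{itemize}
An \emph{obstruction} is a set of $q$ ordinary goals that has no compatible subset of size $t$. For each obstruction, list its goals in some order $g_1,\dots,g_q$ and create a resource $r$ with endowment $e$. Set $\req(g_i,r)=w_i$ for $i\le q$ and $\req(z_i,r)=w_i$ for $q<i\le m$. No other goal needs $r$. This gives item~2.

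\medskip\noindent\textbf{Size and running time.}
There are at most $q|V|^{2L}$ agents, and each has at most $2qT|\Sigma|^{2L}$ goals. This gives item~1, with $\kappa$ independent of $T$ and $s$. To test compatibility, check that the assignments $\sigma$ agree on their common variables, and try each of the $|\F|^t$ polynomials for (a) and~(c). There are at most $|G|^q$ potential obstructions, so the construction takes polynomial time.

\medskip\noindent\textbf{Suppose that some formula is satisfiable.}
Choose $f\in\mathcal F$ and an assignment $\tau$ that satisfies $\Psi_f$. Consider the transversal
\[
X=\{(j,W,f(a_j),\tau|_W): j\in[q],\ W\text{ a window}\}.
\]
Every subset of $X$ is compatible. Hence $X$ contains at most $t-1$ goals of each obstruction, and it contains no goal $z_i$. By~\eqref{profile}, $X$ is feasible. This proves item~3.

\medskip\noindent\textbf{Suppose that no formula is satisfiable.}
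Assume for a contradiction that $X$ is an $\alpha$-feasible transversal. By~\eqref{profile}, $X$ contains no obstruction. For $j\in[q]$ and $v\in V$ define the non-empty sets
\begin{align*}
Y_j&=\{y:(j,W,y,\sigma)\in X\text{ for some }W,\sigma\},\\
\Lambda(v)&=\{\sigma(v):(i,W,y,\sigma)\in X\text{ for some }i,y\text{ and some }W\ni v\}.
\end{align*}

We first bound their sizes. If $|Y_j|\ge q$, then $X$ contains $q$ goals with first coordinate $j$ and pairwise different values $y$. By~(a), no compatible set contains two of them. As $t\ge2$, they form an obstruction, which is impossible. Similarly, by~(b), any $q$ goals that give pairwise different values to $v$ form an obstruction. Therefore
\[
|Y_j|\le q-1\quad\text{and}\quad|\Lambda(v)|\le q-1\qquad\text{for all }j\text{ and }v .
\]

Call $f\in\mathcal F$ a \emph{candidate} if $f(a_j)\in Y_j$ for at least $t$ indices $j$. Values at $t$ distinct points determine exactly one member of $\mathcal F$. So there is at least one candidate, and there are at most $\binom qt(q-1)^t=L$. For each candidate $f$, Lemma~\ref{lists} gives a constraint $(u_f,v_f,\rho_f)$ of $\Psi_f$ that the lists $\Lambda$ miss. The set
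\[
W^*=\bigcup_{f\text{ a candidate}}\{u_f,v_f\}
\]
is a window. For $j\in[q]$, let $g_j=(j,W^*,y_j,\sigma_j)$ be the goal that $X$ chooses for agent $(j,W^*)$.

We claim that $\{g_1,\dots,g_q\}$ is an obstruction. Otherwise $\{g_j:j\in J\}$ is compatible for some $J\subseteq[q]$ of size $t$, by way of some polynomial $f$. By~(a), $f(a_j)=y_j\in Y_j$ for all $j\in J$. So $f$ is a candidate, and $u_f,v_f\in W^*$. Take any $j\in J$. By~(c), the pair $(\sigma_j(u_f),\sigma_j(v_f))$ lies in $\rho_f$. Since $g_j\in X$, it also lies in $\Lambda(u_f)\times\Lambda(v_f)$. This is impossible, because the lists miss that constraint.

Thus $X$ contains an obstruction. This contradiction proves item~4.
\end{proof}

\begin{theorem}\label{main}
Fix a real $\alpha\ge1$ and a class $\PP$ of profiles, and let $h=h_\alpha(\PP)$. Then $\alpha$-SC$(\PP)$ falls into one of three cases.
\begin{itemize}
\item If $h=1$, it is solvable in polynomial time.
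\item If $2\le h<\infty$, it is NP-hard and has a compression of size $O(n^h)$. Unless $\collapse$, it has no oracle protocol of cost $O(|G|^{h-\varepsilon}|Ag|^d)$, for any constants $\varepsilon>0$ and $d\ge0$. In particular, it then has no compression of size $O(n^{h-\varepsilon})$.
\item If $h=\infty$, it is NP-hard. Unless $\collapse$, it has no oracle protocol of cost polynomial in $n$, and hence no compression of such size.
\end{itemize}
The lower bounds hold even if $C=Ag$ and the goal sets are pairwise disjoint.
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{upper}. NP-hardness is Lemma~\ref{pack} with $t=2$ and $T=1$.

Let $t$ be an integer with $2\le t\le h$, and suppose that there is a protocol of cost $O(|G|^{t-\varepsilon}|Ag|^d)$. We may assume $\varepsilon\le1$. Take $\kappa$ from Lemma~\ref{pack}, and set
\[
T=s^{\lceil\kappa(t+d)/\varepsilon\rceil},\qquad N(s)=T^t .
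\]
Given $N(s)$ formulas of length at most $s$, the first player builds the game of Lemma~\ref{pack} and runs the protocol. The game always meets the promise of $\alpha$-SC$(\PP)$, so the answer tells whether some formula is satisfiable. The cost is
\[
O\big(T^{t-\varepsilon}s^{\kappa(t+d)}\big)=O(T^t)=O(N(s)).
\]
By Theorem~\ref{cw}, $\collapse$.

For finite $h$, take $t=h$. The statement about $n^{h-\varepsilon}$ follows from $n\le2|G||Ag|$. For $h=\infty$ and a protocol of cost $O(n^d)$ with $d$ a positive integer, take $t=d+1$ and $\varepsilon=1$.
\end{proof}

The lower bounds also apply to $\alpha$-approximate kernels, in the sense of~\cite{LPRS}, for minimizing the slack that a coalition needs. Indeed, the first player can send the kernel, receive an optimal solution of it, lift that solution, and check how much it overspends.

\subsection{Evaluating the Exponent}
\begin{corollary}\label{values}
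Assuming $\hyp$, the optimal exponents are those in Figure~\ref{new}. In its first, second and fourth rows, the lower bounds hold even if all requirements are $0$ or $1$.
\end{corollary}
\begin{proof}
By Theorem~\ref{main}, it suffices to compute the overload numbers. The values claimed are at least $2$ in the stated ranges. To prove an upper bound of $h$, we need only consider sets $A$ with $w(A)>\alpha e$ and $|A|>h$, since otherwise $B=A$ works. Let $B$ index the $h$ largest entries in such a set $A$.

\emph{At most $q$ goals per resource.} Let $h=\lceil q/\alpha\rceil$. Then $w(B)\ge(h/q)\,w(A)\ge w(A)/\alpha>e$. The profile with $q$ ones and endowment $h-1$ shows that $h-1$ does not suffice, because $q>\alpha(h-1)$.

\emph{Endowment at most $c$.} Let $h=c+1$. Then $w(B)\ge c+1>e$. The profile with $\lfloor\alpha c\rfloor+1$ ones and endowment $c$ shows that $c$ does not suffice. Letting $c$ grow gives the fourth row.

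\emph{Distinct powers of two.} Let $h\ge1$, and let $u$ be the smallest entry in $B$. Then $w(B)\ge(2^h-1)u$ and $w(A\setminus B)<u$. Hence $w(A)<w(B)\cdot2^h/(2^h-1)$, and $h$ suffices if $\alpha\ge2^h/(2^h-1)$. If $\alpha$ is smaller, take the entries $1,2,\dots,2^{m-1}$ and endowment $e=2^{m-h}(2^h-1)$. Any $h$ entries sum to at most $e$, while the total exceeds $\alpha e$ for large $m$. So $h$ suffices exactly when $2^h\ge\alpha/(\alpha-1)$.
\end{proof}

\section{Problems Related to Resources, Resource Bounds and Conflicts}
Chitnis et al.\ transfer hardness from SC to the other problems by small changes to the game. We use versions of their reductions, and include them for completeness.

\begin{lemma}\label{transfer}
SC with $C=Ag$ and $R\ne\emptyset$ reduces in polynomial time to ESCK, SNR and SCRB, and to the complements of NR, CGRO, RPEGS and CC. Each reduction adds no agent, at most one goal and at most one resource. The reductions remain polynomial when numbers are in unary.
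\end{lemma}
\begin{proof}
New requirements that are not mentioned are zero.
\begin{itemize}
\item ESCK: Take $k=|Ag|$.
\item SNR: Ask about a new resource with endowment $|G|$, of which each goal needs one unit. The family $succ(C)$ is unchanged, and all its members use this resource.
\item SCRB: Take $\mathbf b(r)=\en(C,r)+1$. Every feasible set respects $\mathbf b$.
\item NR: Ask about a new resource that no goal needs. It is necessary exactly when $succ(C)=\emptyset$.
\item CGRO: Add a new goal $g$ to every goal set. It needs one unit of a new resource $r$ with endowment~$1$. Then $G_0=\{g\}$ is in $succ(C)$, and it fails to minimize the use of $r$ exactly when $C$ succeeds without~$g$.
\item RPEGS: Let $G_0=\{g\}$, where the new goal $g$ needs $\en(C,r)+1$ units of every resource $r$. The family $succ(C)$ is unchanged, and each of its members needs less than $G_0$ of every resource.
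\item CC: Take $C_1=C_2=C$ and any $\mathbf b$. The condition in CC fails whenever $X_1=X_2$, so the answer is YES exactly when $succ(C)=\emptyset$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}
Unless $\collapse$, none of the eight problems in Figure~\ref{old} has a compression of size polynomial in $|Ag|+|G|$.
\end{theorem}
\begin{proof}
A protocol for a problem is also one for its complement. Combine Lemma~\ref{transfer} with the last case of Theorem~\ref{main} for $\alpha=1$ and the class of all profiles.
\end{proof}

\section{Revisiting the Parameter $|Ag|+|R|$}\label{sec:revisit}

\subsection{The Exact Problems}
The algorithms of~\cite{CHL} for this parameter solve integer programs with $O(|Ag|+|R|)$ constraints, and appeal to tractability in the number of constraints. This count omits the bounds $0\le x_g\le1$, one pair for each goal $g$. The omission cannot be repaired unless $\mathrm{FPT}=\mathrm{W[1]}$. The proof below uses complementary requirements to test equality, as is standard for multidimensional knapsack; see~\cite[Lemma~3.1]{DKM}.

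\begin{theorem}\label{w1}
When parameterized by $|Ag|+|R|$, and even with numbers in unary,
\begin{itemize}
\item SC, ESCK, SNR and SCRB are W[1]-hard;
\item NR, CGRO, RPEGS and CC are co-W[1]-hard.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{transfer}, it suffices to treat SC with $C=Ag$. Let $(H,k)$ be an instance of \textsc{Clique} with $k\ge3$ and $V(H)=[\nu]$.
\begin{itemize}
\item The agents are the two-element subsets $\{i,j\}$ of $[k]$.
\item The goals of $\{i,j\}$ are the maps $\pi:\{i,j\}\to[\nu]$ whose image is an edge of $H$.
\item For each ordered triple $(i,j,j')$ of distinct indices there is a resource with endowment $\nu$. A goal $\pi$ of $\{i,j\}$ needs $\pi(i)$ units of it, a goal $\pi$ of $\{i,j'\}$ needs $\nu-\pi(i)$ units, and other goals need none.
\end{itemize}
A transversal $(\pi_{ij})$ is feasible exactly when $\pi_{ij}(i)\le\pi_{ij'}(i)$ for all such triples. Since $j$ and $j'$ can be exchanged, this says that the maps have a common extension to $[k]$. Such an extension sends distinct indices to adjacent vertices, and every $k$-clique gives one. So $Ag$ is successful if and only if $H$ has a $k$-clique. Finally, $|Ag|+|R|\le k^3$ and all numbers are at most $\nu$.
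\end{proof}

\subsection{The Effect of Slack}
Standard rounding restores tractability if some slack is allowed. The method of Lemma~\ref{pack} shows that polynomial compression is still out of reach.

\begin{theorem}\label{repair}
When parameterized by $|Ag|+|R|$, the problem $\alpha$-SC
\begin{itemize}
\item is FPT for every constant $\alpha>1$;
\item has no oracle protocol of polynomial cost for any constant $\alpha\ge1$, unless $\collapse$. This holds even if all requirements are $0$ or $1$ and the coalition owns one unit of each resource.
\end{itemize}
\end{theorem}
\begin{proof}
For the first claim, fix an integer $p$ with $1+1/p\le\alpha$ and $p\ge1$, and let $K=p|C|$. Delete the goals that are infeasible on their own, and then the resources with endowment zero. The \emph{type} of a goal $g$ consists of the set of members of $C$ that it satisfies and the numbers $\lfloor K\,\req(g,r)/\en(C,r)\rfloor$ for $r\in R$. Keep one goal of each type, so that at most $2^{|C|}(K+1)^{|R|}$ goals remain. If $C$ is successful, it has a solution with at most $|C|$ goals. Replacing these by the goals kept for their types gives a $(1+1/p)$-feasible set that satisfies $C$. So it suffices to search the remaining goals exhaustively for such a set.

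For the second claim, let $q=\lfloor\alpha\rfloor+1$. Take $2^\lambda$ formulas of length at most $s$, where $\lambda\ge1$ and $s\ge2$, indexed by $x\in\{0,1\}^\lambda$. Lemma~\ref{lists} with $\ell=q-1$ turns them into CSPs $\Psi_x$ with common $V$ and $\Sigma$. The agents are the non-empty sets $W\subseteq V$ with $|W|\le2(q-1)$. The goals of $W$ are the triples $(W,x,\sigma)$ in which $\sigma:W\to\Sigma$ satisfies all constraints of $\Psi_x$ inside $W$.

For $P\subseteq[\lambda]$ with $|P|\le q^2$, the \emph{$P$-view} of this goal is $(W,x|_P,\sigma)$. Two $P$-views \emph{clash} if their second coordinates differ or their assignments disagree on a common variable. For each $P$ and each set of $q$ pairwise clashing $P$-views, create a resource with endowment $1$. A goal needs one unit of it if its $P$-view is in the set, and none otherwise. The construction takes time polynomial in $s$ and $2^\lambda$, and $|Ag|+|R|\le(s\lambda)^\kappa$ for a constant $\kappa$.

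Suppose that $\tau$ satisfies some $\Psi_x$. For each $P$, the goals $(W,x,\tau|_W)$ have distinct $P$-views, no two of which clash. So they form a feasible transversal.

Suppose instead that no formula is satisfiable, and that $X$ is an $\alpha$-feasible transversal. Then no $q$ goals of $X$ have pairwise clashing $P$-views. Any $q$ distinct strings are distinguished by at most $q^2$ positions, so at most $q-1$ strings $x$ occur in $X$. Taking $P=\emptyset$ shows that, for each variable, the list of values it receives in $X$ has size at most $q-1$. For each string $x$ that occurs, choose a constraint of $\Psi_x$ that these lists miss. Let $W^*$ consist of the variables of the chosen constraints. The goal that $X$ chooses for agent $W^*$ satisfies one of these constraints with values from the lists, a contradiction.

Given a protocol of cost $O((|Ag|+|R|)^d)$ with $d\ge1$, take $\lambda=\lceil2\kappa d\log_2s\rceil$. For large $s$ we have $\lambda\le s$, so the cost is $O(s^{2\kappa d})=O(2^\lambda)$. Theorem~\ref{cw} applies with $N(s)=2^\lambda$.
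\end{proof}

\section{Conclusions and Directions for Future Work}
Assuming $\hyp$, recording the small sets of goals that overspend gives the optimal exponent for compressing SC in terms of $|Ag|+|G|$. This holds for every constant slack and every class of resource profiles with finite overload number at least $2$, even against interactive preprocessing. For $|Ag|+|R|$, we settled the status of CC and showed that none of the eight exact problems is FPT unless $\mathrm{FPT}=\mathrm{W[1]}$.

Our results leave two natural cases open. The games of Lemma~\ref{pack} have large goal sets, and we have not determined the exponent when every agent has a bounded number of goals. Also, our slack is constant. It would be interesting to know how fast it must grow with $n$ before unrestricted games admit polynomial compressions.

\begin{thebibliography}{99}
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45(3), 1998.
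\bibitem{AS} S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. \emph{J. ACM} 45(1), 1998.
\bibitem{BK} L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. \emph{SODA}, 2022.
\bibitem{BDFH} H. Bodlaender, R. Downey, M. Fellows and D. Hermelin. On problems without polynomial kernels. \emph{J. Comput. Syst. Sci.} 75(8), 2009.
\bibitem{BWZ} A. Brandts, M. Wrochna and S. \v{Z}ivn\'y. The complexity of promise SAT on non-Boolean domains. \emph{ACM Trans. Comput. Theory} 13(4), 2021.
\bibitem{CK} C. Chekuri and S. Khanna. On multidimensional packing problems. \emph{SIAM J. Comput.} 33(4), 2004.
\bibitem{CHL} R. Chitnis, M. Hajiaghayi and V. Liaghat. Parameterized complexity of problems in coalitional resource games. \emph{AAAI}, 2011. arXiv:1105.0707.
\bibitem{DM} H. Dell and D. Marx. Kernelization of packing problems. \emph{SODA}, 2012.
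\bibitem{DvM} H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{J. ACM} 61(4), 2014.
\bibitem{DKM} I. Doron-Arad, A. Kulik and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.
\bibitem{FG} J. Flum and M. Grohe. \emph{Parameterized Complexity Theory}. Springer, 2006.
\bibitem{Fomin} F. Fomin, T.-N. Le, D. Lokshtanov, S. Saurabh, S. Thomass\'e and M. Zehavi. Lossy kernelization for (implicit) hitting set problems. \emph{ESA}, 2023.
\bibitem{FS} L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J. Comput. Syst. Sci.} 77(1), 2011.
\bibitem{GJ} M. Garey and D. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{HW} D. Hermelin and X. Wu. Weak compositions and their applications to polynomial lower bounds for kernelization. \emph{SODA}, 2012.
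\bibitem{KKZ} A. Kasperski, A. Kurpisz and P. Zieli\'nski. Approximability of the robust representatives selection problem. arXiv:1405.5381, 2014.
\bibitem{Lin} B. Lin. A simple gap-producing reduction for the parameterized set cover problem. \emph{ICALP}, 2019. arXiv:1902.03702.
\bibitem{LPRS} D. Lokshtanov, F. Panolan, M. S. Ramanujan and S. Saurabh. Lossy kernelization. \emph{STOC}, 2017.
\bibitem{MIT} MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{NW} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.} 49(2), 1994.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3), 1998.
\bibitem{SAK} T. Shrot, Y. Aumann and S. Kraus. Easy and hard coalition resource game formation problems: a parameterized complexity analysis. \emph{AAMAS}, 2009.
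\bibitem{WD} M. Wooldridge and P. Dunne. On the computational complexity of coalitional resource games. \emph{Artificial Intelligence} 170(10), 2006.
\end{thebibliography}
\end{document}
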